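\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tf}{\tilde f}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Prs}{\mathrm{Pr}}

\title[Hyperbolic response by one resolvent]{Linear and Optimal Response for Hyperbolic Systems by one resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a mixing axiom A attractor of a $C^3$ diffeomorphism, Galatolo and Ni proved that the linear response of a smooth observable is bounded by the $C^{1,\alpha}$ norm of the perturbation, for some $\alpha$. They deduced the existence and uniqueness of an optimal perturbation. Their proof rests on Ruelle's differentiability theorem and on the fast adjoint response formula.

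We give a short proof that assumes neither a response formula nor the existence of the response. Beyond textbook facts on structural stability and equilibrium states, it uses one tool: the resolvent of the pushforward operator on H\"older vector fields. Its value at $1$ gives the derivative of the conjugacy, and its integral over the unit circle gives the unstable subspaces. The bound holds for every $\alpha\in(0,1)$, and the response exists for perturbations that are only $C^{1,\alpha}$. As a consequence, a nonconstant response has a unique maximizer on a closed, bounded, strictly convex subset of any Hilbert space that maps continuously into $C^{1,\alpha}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature review}
\hfill\vspace{0.1in}

The linear response of a chaotic system is the derivative of a long-time average with respect to a perturbation of the dynamics. The optimal response problem asks which feasible perturbation makes this derivative largest. It was studied for Markov chains in \cite{ADF}, for kernel transfer operators in \cite{AFG}, and for expanding circle maps in \cite{FG}. Galatolo and Ni \cite{GN} treated uniformly hyperbolic attractors. Their central estimate says that the response is a bounded functional of the perturbation in the $C^{1,\alpha}$ norm. After that, the optimization is elementary.

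Continuity of the response has been reached in three ways. The first is to estimate an explicit formula. The proof in \cite{GN} combines Ruelle's theorem \cite{Ru97}, the adjoint shadowing lemma \cite{Ni}, and the equivariant divergence formula \cite{NT}. The older formula of \cite{Ru97,Ji} involves a divergence along unstable manifolds, whose H\"older continuity has to be proved.

The second is to perturb transfer operators on anisotropic Banach spaces \cite{GL}. Froyland and Phalempin \cite{FP} obtain in this way the optimal response for $C^5$ perturbations of Anosov maps of the two-torus.

The third, which is the closest to ours, is to conjugate the perturbed attractor to the original one and then differentiate an equilibrium state. This plan comes from \cite{LMM,KKPW,Co,Ru97}; a concise account is in \cite[Sections 11--12]{Ru08}. There one shows that a nonlinear composition operator is differentiable on a space of H\"older maps, and applies the implicit function theorem. This is done once for the conjugacy, and once more, on the Grassmann bundle, for the unstable subspaces. The lift to the Grassmann bundle costs a derivative of the perturbation.

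We keep the plan of the third approach and remove both nonlinear problems. The displacement of the conjugacy satisfies an exact \emph{linear} equation, and the unstable subspaces come from a spectral projection of an operator of the same form. So the Neumann series replaces the implicit function theorem, and no Grassmann bundle, unstable manifold, or transfer operator has to be handled.

The separate ingredients are classical. The spectral description of hyperbolicity is due to Mather \cite{Ma}, and its H\"older version appears, for example, in \cite[Section 11]{Ru08}. Analytic dependence of a splitting on the cocycle goes back to \cite{Ru79}. H\"older continuity of the conjugacy is in \cite[Section 19.1]{KH}. We prove the versions that we need. Our contribution is to combine them so that only one derivative of the perturbation is ever taken. The $C^{1,\alpha}$ bound can then be read off without computing the response.

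\subsection{Main results}
\hfill\vspace{0.1in}

Let $K$ be a mixing axiom A attractor of a $C^3$ diffeomorphism $f$ of a smooth manifold $\cM$ of dimension $M$. Let $\mu$ be its physical measure, and let $\Phi$ be a $C^2$ observable. Perturb $f$ to $f_\gamma=\tf_\gamma\circ f$, where $\tf_\gamma$ leaves the identity in the direction of a vector field $X$, and let $\mu_\gamma$ be the physical measure of $f_\gamma$. The linear response is
\begin{equation}\label{e:R}
\cR(X):=\lim_{\gamma\to0}\frac{\mu_\gamma(\Phi)-\mu(\Phi)}{\gamma}.
\end{equation}

Theorem \ref{t:main} shows that, for every $\alpha\in(0,1)$, this limit exists whenever $\gamma\mapsto\tf_\gamma$ is differentiable at $0$ in $C^{1,\alpha}$. It also shows that $\cR$ is linear and
\[
|\cR(X)|\le C\|X\|_{C^{1,\alpha}}.
\]
This contains \cite[Lemma 1]{GN}, which concerns $C^3$ perturbations and one unspecified $\alpha$. The existence of the response for $C^{1,\alpha}$ perturbations was left open in the remark after \cite[Proposition 2]{GN}.

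Proposition \ref{p:opt} gives the optimal perturbation. On a nonempty closed bounded convex subset $P$ of a Hilbert space $\cH$ mapped continuously into $C^{1,\alpha}$, the response has a maximizer. It is unique if $P$ is strictly convex and the response is not constant on $P$. On the unit ball it is $v/\|v\|_\cH$, where $v\ne0$ represents the response.

Section \ref{s:review} lists the facts that we quote. Section \ref{s:bound} proves the theorem, and Section \ref{s:opt} treats the optimization, for composed and for additive perturbations. We do not discuss the numerical part of \cite{GN}.

\section{Review on hyperbolic attractors and equilibrium states}
\label{s:review}

By a mixing axiom A attractor we mean a compact hyperbolic set $K=\bigcap_{n\ge0}f^n(U)$, with $U$ open and $f(\overline U)\subset U$, on which $f$ is topologically mixing. Its stable and unstable subspaces are $V^s$ and $V^u$. We take $\cM$ compact. If it is not, read all norms on a fixed compact neighborhood of $K$, which is the only region that the proof visits.

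To avoid charts, embed $\cM$ in $\R^d$, and let $\pi$ be the nearest point projection from a small closed tubular neighborhood onto $\cM$. Every map $G$ on $\cM$ is extended to the tube as $G\circ\pi$, and $D$ is the ordinary derivative in $\R^d$. Thus, for $x\in\cM$, $Df(x)$ is a $d\times d$ matrix that vanishes on the normal space. We write $Df^n$ for $D(f^n)$, also when $n<0$.

For $x\in K$, let $p(x)$ be the projection of $\R^d$ onto $V^u(x)$ along the sum of $V^s(x)$ and the normal space. Put $q=1-p$. Then $Df\,p=(p\circ f)\,Df$, and both $Df^nq$ and $Df^{-n}p$ tend to zero exponentially as $n\to+\infty$, uniformly on $K$.

For scalar, vector, or matrix functions on $K$, we denote by $C^\beta$ the H\"older space with norm $\|w\|_\beta=\|w\|_\infty+[w]_\beta$, where $[w]_\beta$ is the H\"older constant. Products are continuous in this norm. For $\beta<\eta$ we have
\begin{equation}\label{e:interp}
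[w]_\beta\le(2\|w\|_\infty)^{1-\beta/\eta}\,[w]_\eta^{\beta/\eta}.
\end{equation}

We quote four standard facts.

\begin{enumerate}
\item[(F1)] The subspaces $V^s$ and $V^u$, and hence $p$ and $q$, are H\"older continuous on $K$ \cite[Theorem 19.1.6]{KH}.

\item[(F2)] Each diffeomorphism $g$ that is $C^1$ close to $f$ has a hyperbolic attractor $K_g=\bigcap_{n\geq 0}g^n(U)$. There is a homeomorphism $h_g:K\to K_g$ with $h_g\circ f=g\circ h_g$, and $h_g\to\id$ uniformly as $g\to f$ in $C^1$. See \cite[Theorem 18.2.1]{KH} and \cite[Chapter 8]{Sh}.

\item[(F3)] If moreover $g$ is $C^{1,\alpha}$, its physical measure on $K_g$ is the equilibrium state of the potential $-\log|\det(Dg|_{V^u_g})|$. See \cite[Chapter 4]{Bo}, and \cite[Sections 3.3--3.4]{CPZ} for this regularity.

\item[(F4)] For the fixed map $f|_K$, each real $\varphi\in C^\beta$ has a unique equilibrium state $\nu_\varphi$. The pressure $\Prs:C^\beta\to\R$ is real analytic, and $D\Prs(\varphi)\psi=\nu_\varphi(\psi)$. See \cite[Theorem 5.26 and Corollary 7.10]{RuTF}.
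\end{enumerate}

None of these gives any rate for the dependence on the map. Fact (F2) is only a continuity statement, and in (F4) the map does not move. Fact (F4) comes from the same spectral gap as the decay of correlations used in \cite{GN}.

\section{Existence and continuity of the linear response operator}
\label{s:bound}

Fix $\alpha\in(0,1)$. A \emph{perturbation in the direction $X$} is a family of $C^{1,\alpha}$ diffeomorphisms $\tf_\gamma$, with $\tf_0=\id$, such that
\begin{equation}\label{e:family}
X_\gamma:=\frac{\tf_\gamma-\id}{\gamma}\longrightarrow X
\quad\text{in } C^{1,\alpha}(\cM,\R^d)\quad\text{as }\gamma\to0.
\end{equation}
One-sided families are allowed. The $C^1$ curves of $C^3$ diffeomorphisms used in \cite{GN} satisfy \eqref{e:family}. Every $C^{1,\alpha}$ vector field $X$ is a direction: take $\tf_\gamma=\pi\circ(\id+\gamma X)$, for which $X_\gamma=\int_0^1D\pi(\id+t\gamma X)X\,dt$.

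\begin{theorem}\label{t:main}
Let $K$ be a mixing axiom A attractor of a $C^3$ diffeomorphism $f$, let $\Phi\in C^2(\cM)$, and let $0<\alpha<1$. For every perturbation satisfying \eqref{e:family}, the limit \eqref{e:R} exists, depends only on $X$, and is linear in $X$. There is $C=C(f,K,\Phi,\alpha)$ such that
\[
|\cR(X)|\le C\big(\|X\|_\alpha+\|DX\|_\alpha\big).
\]
In particular, $\cR$ is bounded on $C^{1,\alpha}(\cM,T\cM)$ and on $C^3(\cM,T\cM)$.
\end{theorem}

\begin{remark*}
The norms on the right are measured on $K$ only, as in the remark after \cite[Lemma 1]{GN}.
\end{remark*}

Below, $\gamma$ is small, $h_\gamma$ is the conjugacy (F2) for $f_\gamma=\tf_\gamma\circ f$, and
\[
u_\gamma:=h_\gamma-\id,\qquad A_\gamma:=Df_\gamma\circ h_\gamma .
\]
Choose $N\geq1$, then a Lipschitz constant $L\ge2$ for $f^{N}$ and $f^{-N}$ on $K$, and then $\kappa$ and $\beta>0$, so that
\[
\|Df^Nq\|_\infty\le\tfrac18,\qquad \|Df^{-N}p\|_\infty\le\tfrac18,\qquad
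L^\kappa=2,\qquad \beta<\alpha\kappa,\qquad p\in C^\beta .
\]
The last condition holds for small $\beta$ by (F1).

\subsection{The conjugacy is uniformly H\"older}
\hfill\vspace{0.1in}

\begin{lemma}\label{l:holder}
The constants $[h_\gamma]_\kappa$ are bounded for small $\gamma$. Consequently, if $G_\gamma\to G$ in $C^\alpha$ on the tube, then
\[
G_\gamma\circ h_\gamma\to G
\quad\text{and}\quad
\langle G_\gamma\rangle:=\int_0^1G_\gamma\circ(\id+tu_\gamma)\,dt\to G
\qquad\text{in } C^\beta .
\]
\end{lemma}

\begin{proof}
For $x\in K$ and $w\in T_x\cM$, the choice of $N$ gives $|qw|\le\frac18|Df^{-N}w|$ and $|pw|\le\frac18|Df^Nw|$. So $\max_\pm|Df^{\pm N}w|\ge4|w|$. Since $f_\gamma^{\pm N}\to f^{\pm N}$ in $C^1$, there is $r_0>0$ such that, for small $\gamma$,
\[
\max_\pm|f_\gamma^{\pm N}a-f_\gamma^{\pm N}b|\ge2|a-b|
\]
whenever $a,b\in\cM$ lie within $2r_0$ of one point of $K$. (Otherwise a limit of the directions $(a-b)/|a-b|$ would violate the previous inequality.)

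Take $\gamma$ so small that $\|u_\gamma\|_\infty\le r_0$. Apply this to $a=h_\gamma x$ and $b=h_\gamma y$, and use $f_\gamma^{\pm N}\circ h_\gamma=h_\gamma\circ f^{\pm N}$. The modulus of continuity $\omega$ of $h_\gamma$ then satisfies $\omega(r)\le\frac12\omega(Lr)$ for $r\le r_0$, that is,
\[
\frac{\omega(r)}{r^\kappa}\le\frac{\omega(Lr)}{(Lr)^\kappa}.
\]
Iterating until the argument exceeds $r_0$ gives $[h_\gamma]_\kappa\le(\operatorname{diam}K+2r_0)/r_0^\kappa$.

Hence the functions $G_\gamma\circ(\id+tu_\gamma)-G$ are bounded in $C^{\alpha\kappa}$ and tend to zero in $C^0$, uniformly in $t\in[0,1]$. By \eqref{e:interp}, they tend to zero in $C^\beta$, uniformly in $t$.
\end{proof}

\subsection{The resolvent and the unstable Jacobian}
\hfill\vspace{0.1in}

For a matrix function $A$ on $K$, define an operator on vector functions, complexified when needed, by
\[
T_Aw:=(Aw)\circ f^{-1},\qquad T:=T_{Df}.
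\]
The map $A\mapsto T_A$ is bounded and linear from $C^\beta$ to the operators on $C^\beta$. The pushforward $T$ commutes with multiplication by $p$ and by $q$. On the range of $p$ it has the inverse $T^{-1}w=(Df^{-1}w)\circ f$. So on $C^0$, for $|z|=1$,
\begin{equation}\label{e:res}
(z-T)^{-1}=\sum_{n\ge0}z^{-n-1}T^nq-\sum_{n\ge1}z^{n-1}T^{-n}p,
\qquad
\frac1{2\pi i}\oint_{|z|=1}(z-T)^{-1}dz=q .
\end{equation}
The first identity follows by telescoping, and the second by integrating term by term.

\begin{lemma}\label{l:res}
There is a neighborhood $\cU$ of $Df$ in $C^\beta$ such that $z-T_A$ is invertible on $C^\beta$ for all $A\in\cU$ and $|z|=1$. The inverse is smooth in $(z,A)$.
\end{lemma}

\begin{proof}
If $w=qw$, then $T^Nw=(Df^Nq\,w)\circ f^{-N}$. Since $L^\beta\le2$,
\[
\|T^Nw\|_\infty\le\tfrac18\|w\|_\infty,
\qquad
[T^Nw]_\beta\le\tfrac14[w]_\beta+2[Df^Nq]_\beta\|w\|_\infty .
\]
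Thus $T^N$ contracts the range of $q$ in the equivalent norm $\|w\|_\infty+\epsilon[w]_\beta$, for small $\epsilon$. In the same way, $T^{-N}$ contracts the range of $p$. So the series in \eqref{e:res} also converge on $C^\beta$. By the Neumann series, invertibility is an open condition and inversion is smooth. The unit circle is compact, so one neighborhood serves for all $z$.
\end{proof}

\begin{lemma}\label{l:jac}
After shrinking $\cU$, there is a smooth map $\Psi:\cU\to C^\beta(K,\R)$, independent of the perturbation, such that for small $\gamma$
\[
\Psi(A_\gamma)=-\log\big|\det(Df_\gamma|_{V^u_\gamma})\big|\circ h_\gamma .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:holder}, $A_\gamma\to Df$ in $C^\beta$, so $A_\gamma\in\cU$. Let $Q=Q(A)$ be the matrix function whose $j$-th column is
\[
\frac1{2\pi i}\oint_{|z|=1}(z-T_A)^{-1}e_j\,dz ,
\]
where $e_j$ is the $j$-th coordinate vector, seen as a constant function. It is real because $T_A$ is, and $Q:\cU\to C^\beta$ is smooth by Lemma \ref{l:res}.

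Composition with $h_\gamma$ identifies $T_{A_\gamma}$ with the pushforward by $f_\gamma$ on continuous vector functions over its attractor. So \eqref{e:res}, applied to $f_\gamma$, gives $Q(A_\gamma)=q_\gamma\circ h_\gamma$, where $q_\gamma$ is the projection $q$ of $f_\gamma$. Now set
\[
\Psi(A):=-\frac12\log
\frac{\det\big(Q^\top Q+(1-Q)^\top A^\top A\,(1-Q)\big)}
{\det\big(Q^\top Q+(1-Q)^\top(1-Q)\big)} .
\]
For $A=A_\gamma$, the matrix $Q$ is a projection. In a basis formed by orthonormal bases of its range and of its kernel $V^u_\gamma$, the quadratic forms in the numerator and the denominator have determinants $|\det(A_\gamma|_{V^u_\gamma})|^2$ and $1$. The ratio does not depend on the basis, so the formula of the lemma holds. Both determinants are positive on $K$ at $A=Df$, and $C^\beta$ is a Banach algebra, so $\Psi$ is smooth near $Df$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
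\hfill\vspace{0.1in}

\begin{proof}
By (F3) and Lemma \ref{l:jac}, $h_\gamma$ carries the equilibrium state of $\Psi(A_\gamma)$ for $f|_K$ to $\mu_\gamma$. Hence, by (F4),
\begin{equation}\label{e:F}
\mu_\gamma(\Phi)=F(A_\gamma,\Phi\circ h_\gamma),
\quad\text{where}\quad
F(A,\psi):=D\Prs(\Psi(A))\,\psi .
\end{equation}
The function $F$ is smooth on $\cU\times C^\beta$ and does not depend on the perturbation. It remains to differentiate its two arguments in $C^\beta$.

For any $C^1$ map $G$ on the tube, the fundamental theorem of calculus gives
\begin{equation}\label{e:ftc}
G\circ h_\gamma-G=\langle DG\rangle\,u_\gamma\quad\text{on }K.
\end{equation}
Since $h_\gamma\circ f=f_\gamma\circ h_\gamma$ and $f_\gamma=f+\gamma X_\gamma\circ f$, we get
\[
u_\gamma\circ f=(f_\gamma\circ h_\gamma-f_\gamma)+(f_\gamma-f)
=\langle Df_\gamma\rangle\,u_\gamma+\gamma X_\gamma\circ f .
\]
This is the linear equation $(1-T_{\langle Df_\gamma\rangle})u_\gamma=\gamma X_\gamma$. By Lemma \ref{l:holder}, $u_\gamma\in C^\beta$ and $\langle Df_\gamma\rangle\to Df$ in $C^\beta$. Lemma \ref{l:res} at $z=1$ therefore gives
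\[
\frac{u_\gamma}\gamma=(1-T_{\langle Df_\gamma\rangle})^{-1}X_\gamma
\longrightarrow SX:=(1-T)^{-1}X\quad\text{in }C^\beta .
\]
Now use \eqref{e:ftc} for $G=\Phi$ and $G=Df$, and Lemma \ref{l:holder} again. In $C^\beta$,
\begin{align*}
\frac{\Phi\circ h_\gamma-\Phi}\gamma
&=\langle D\Phi\rangle\frac{u_\gamma}\gamma
\longrightarrow D\Phi\cdot SX,\\
\frac{A_\gamma-Df}\gamma
&=\langle D^2f\rangle\frac{u_\gamma}\gamma+D(X_\gamma\circ f)\circ h_\gamma
\longrightarrow D^2f\cdot SX+(DX\circ f)\,Df .
\end{align*}
By the chain rule in \eqref{e:F}, the limit \eqref{e:R} exists and equals
\begin{equation}\label{e:final}
\cR(X)=\mu(D\Phi\cdot SX)+\ell\big(D^2f\cdot SX+(DX\circ f)\,Df\big),
\end{equation}
where $\ell:=\partial_AF(Df,\Phi)$ is a fixed bounded linear functional on $C^\beta$. Since $S$ is bounded on $C^\beta$, the right side is linear in $X$ and is at most $C(\|X\|_\beta+\|DX\|_\beta)$ in absolute value. As $\beta<\alpha$, the theorem follows.
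\end{proof}

\begin{remark*}
The field $SX$ is the bounded solution of $w=f_*w+X$. So the two terms of \eqref{e:final} are the shadowing and the unstable contributions of \cite{GN}. The bound needs no expression for $\ell$, only its continuity.
\end{remark*}

\begin{remark*}
In \cite[Proposition 2]{GN}, the operator $\cR$ is extended from $C^3$ to $C^{1,\alpha}$ by density. Here it is defined on all of $C^{1,\alpha}$ directly, as a derivative. Uniqueness of the extension needs some care, because $C^3$ is not dense in $C^{1,\alpha}$, and the Hahn--Banach theorem gives other bounded extensions. Ours is the only one that is continuous for a $C^{1,\alpha'}$ norm with $0<\alpha'<\alpha$. Indeed, it has this continuity by Theorem \ref{t:main} for $\alpha'$, and smooth fields are dense in $C^{1,\alpha}$ for that norm.
\end{remark*}

\section{The optimal perturbation}
\label{s:opt}

\subsection{A general Hilbert space of perturbations}
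\hfill\vspace{0.1in}

Keep the assumptions of Theorem \ref{t:main}. Let $\cH$ be a real Hilbert space, and let $I:\cH\to C^{1,\alpha}(\cM,T\cM)$ be bounded and linear. This includes the maps into $C^3$ considered in \cite{GN}. By the theorem, $R:=\cR\circ I$ is a bounded linear functional, so $R=\langle\cdot,v\rangle_\cH$ for a unique $v\in\cH$.

A closed convex set is \emph{strictly convex} if the open segment between any two distinct points of it lies in its interior relative to its closed affine hull. The following argument is standard; compare \cite{AFG,GN}.

\begin{proposition}\label{p:opt}
Let $P\subset\cH$ be nonempty, closed, bounded, and convex.
\begin{enumerate}
\item $R$ attains its maximum on $P$.
\item If $P$ is strictly convex and $R$ is not constant on $P$, the maximizer is unique.
\item If $P$ is the unit ball and $R\neq0$, the maximizer is $X_{opt}=v/\|v\|_\cH$. In any orthonormal basis $\{b_i\}$, we have $v=\sum_iR(b_i)\,b_i$.
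\end{enumerate}
\end{proposition}

\begin{proof}
The set $P$ is weakly compact and $R$ is weakly continuous, which gives (1). If there were two maximizers, their midpoint $m$ would be a maximizer in the relative interior. Choose $w\in P$ with $R(w)<R(m)$. For small $t>0$, the point $m+t(m-w)$ lies in $P$ and has a larger response, a contradiction. This gives (2). Part (3) is the equality case of the Cauchy--Schwarz inequality, together with $\langle b_i,v\rangle_\cH=R(b_i)$.
\end{proof}

\begin{remark*}
In \cite[Proposition 3]{GN}, the hypothesis for uniqueness is that $R$ does not vanish identically on $P$. This agrees with ours when $P$ contains $0$ or has an interior point. In the one remaining case, $R$ is a nonzero constant on $P$, and every point of $P$ is optimal.
\end{remark*}

\subsection{Sobolev spaces and additive perturbations}
\hfill\vspace{0.1in}

For perturbations by composition on a compact $\cM$, take $\cH=H^k(\cM,T\cM)$ and let $I$ be the inclusion. By the Sobolev embedding, $H^k\subset C^{1,\alpha}$ for some $\alpha\in(0,1)$ as soon as $k\ge2+\lfloor M/2\rfloor$. So Proposition \ref{p:opt} applies with two derivatives fewer than the condition $k\ge4+\lfloor M/2\rfloor$ of \cite{GN}.

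For additive perturbations, let $f_\gamma$ be $C^{1,\alpha}$ diffeomorphisms with $(f_\gamma-f)/\gamma\to X'$ in $C^{1,\alpha}$. Then $X'$ is a vector field along $f$; on a torus it is an ordinary vector field, and an example is $f_\gamma=f+\gamma X'$. The family $\tf_\gamma=f_\gamma\circ f^{-1}$ satisfies \eqref{e:family} with $X=X'\circ f^{-1}$, because composition on the right with $f^{-1}$ is bounded on $C^{1,\alpha}$. Hence the response exists and satisfies
\[
\cR'(X')=\cR(X'\circ f^{-1}),\qquad |\cR'(X')|\le C\|X'\|_{C^{1,\alpha}} .
\]
Proposition \ref{p:opt}, with $I(X')=X'\circ f^{-1}$, gives the optimal additive perturbation.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{ADF} F.~Antown, D.~Dragi\v{c}evi\'c, and G.~Froyland. Optimal linear responses for Markov chains and stochastically perturbed dynamical systems. \emph{J. Stat. Phys.}, 170, 2018.

\bibitem{AFG} F.~Antown, G.~Froyland, and S.~Galatolo. Optimal linear response for Markov Hilbert--Schmidt integral operators and stochastic dynamical systems. \emph{J. Nonlinear Sci.}, 32, 2022.

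\bibitem{Bo} R.~Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Math. 470, Springer, 1975.

\bibitem{CPZ} V.~Climenhaga, Ya.~Pesin, and A.~Zelerowicz. Equilibrium states in dynamical systems via geometric measure theory. \emph{Bull. Amer. Math. Soc.}, 56, 2019. arXiv:1803.10374.

\bibitem{Co} G.~Contreras. Regularity of topological and metric entropy of hyperbolic flows. \emph{Math. Z.}, 210, 1992.

\bibitem{FG} G.~Froyland and S.~Galatolo. Optimal linear response for expanding circle maps. arXiv preprint, 2023.

\bibitem{FP} G.~Froyland and M.~Phalempin. Optimal linear response for Anosov diffeomorphisms. arXiv:2504.16532, 2025.

\bibitem{GN} S.~Galatolo and A.~Ni. Optimal response for hyperbolic systems by the fast adjoint response method. arXiv:2501.02395, 2025.

\bibitem{GL} S.~Gou\"ezel and C.~Liverani. Banach spaces adapted to Anosov systems. \emph{Ergodic Theory Dynam. Systems}, 26, 2006.

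\bibitem{Ji} M.~Jiang. Differentiating potential functions of SRB measures on hyperbolic attractors. \emph{Ergodic Theory Dynam. Systems}, 32, 2012.

\bibitem{KH} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{KKPW} A.~Katok, G.~Knieper, M.~Pollicott, and H.~Weiss. Differentiability and analyticity of topological entropy for Anosov and geodesic flows. \emph{Invent. Math.}, 98, 1989.

\bibitem{LMM} R.~de~la Llave, J.~M. Marco, and R.~Moriy\'on. Canonical perturbation theory of Anosov systems and regularity results for the Liv\v{s}ic cohomology equation. \emph{Ann. of Math.}, 123, 1986.

\bibitem{Ma} J.~N. Mather. Characterization of Anosov diffeomorphisms. \emph{Indag. Math.}, 30, 1968.

\bibitem{Ni} A.~Ni. Backpropagation in hyperbolic chaos via adjoint shadowing. \emph{Nonlinearity}, 37, 2024.

\bibitem{NT} A.~Ni and Y.~Tong. Recursive divergence formulas for perturbing unstable transfer operators and physical measures. \emph{J. Stat. Phys.}, 190, 2023.

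\bibitem{Ru79} D.~Ruelle. Analyticity properties of the characteristic exponents of random matrix products. \emph{Adv. Math.}, 32, 1979.

\bibitem{Ru97} D.~Ruelle. Differentiation of SRB states. \emph{Comm. Math. Phys.}, 187, 1997. Correction and complements, ibid., 234, 2003.

\bibitem{RuTF} D.~Ruelle. \emph{Thermodynamic Formalism}, second edition. Cambridge University Press, 2004.

\bibitem{Ru08} D.~Ruelle. Differentiation of SRB states for hyperbolic flows. \emph{Ergodic Theory Dynam. Systems}, 28, 2008. arXiv:math/0408097.

\bibitem{Sh} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\end{thebibliography}
}

\end{document}
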